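\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Multi-Server Private Linear Computation over Small Fields: When Does Joint Privacy Need an MDS Code?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In jointly-private linear computation, a user obtains a linear combination of $D$ out of $K$ messages from $N$ non-colluding servers, and hides which $D$ messages are involved. When the field can be chosen freely, the capacity is $C^*=(1+1/N+\dots+1/N^{K-D})^{-1}$, and the known optimal protocols use a $[K,K-D+1]$ maximum distance separable (MDS) code. We ask when $C^*$ can be reached over a given field of order $q=p^e$, for $N\ge2$ and $3\le D<K$. We prove that linear protocols, with any message length, can approach $C^*$ if and only if this MDS code exists. Nevertheless, when $2\lceil D/2\rceil\le N\le e+1$, we achieve $C^*$ for every $K$, with messages of only $N-1$ symbols. The answers in this protocol are additive, i.e., linear over the prime field, but they are not linear over $\F_q$. Non-linear protocols therefore strictly outperform linear ones for some parameters. We also show that the threshold $2\lceil D/2\rceil$ is exact for additive protocols: with fewer servers, and with $N$ and $D$ fixed, they need a field of size proportional to $K$.
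\end{abstract}

\section{Introduction}
This work studies the role of the field in \emph{Jointly-Private Linear Computation (JPLC)}. Each of $N$ servers holds the same $K$ messages over $\F_q$. A user wants a linear combination of $D$ of them, and no server may learn anything about which $D$ messages these are. The coefficients need not be hidden.

Esmati and Heidarzadeh~\cite{EH} and Kazemi and Sprintson~\cite{KS} showed that the best download rate over all fields is
\begin{equation}\label{eq:cap}
C^*\triangleq\left(1+\frac1N+\dots+\frac1{N^{K-D}}\right)^{-1}.
\end{equation}
Both protocols first compress the dataset with a $[K,K-D+1]$ maximum distance separable (MDS) code, as one does with a single server~\cite{HES}. They then run the private computation scheme of Sun and Jafar~\cite{SJ} on the coded messages. Both assume $q\ge K$ and use messages of $N^{\binom KD}$ symbols.

In Private Information Retrieval (PIR), the field size is a matter of complexity (see, e.g.,~\cite{XZ}), since a long message can be parsed over an extension field. This remedy is not available in JPLC. The protocols above rely on the user's coefficients being uniform over all nonzero elements of the field in which the code is built. After an extension, the coefficients lie in a subfield, and the privacy argument fails. The field is thus part of the problem. This leads to our question: \emph{must the field grow with the dataset for $C^*$ to be achievable, and is the MDS code needed at all?}

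The closest work is by Erhili and Heidarzadeh~\cite{ErH}, on PIR with private side information (PIR-PSI). With $D-1$ side information messages, that problem also has capacity $C^*$~\cite{CWJ}, and they achieve it by a linear scheme over every field when $N\ge D$. Their user cancels individual known symbols from the answers, which a JPLC user cannot do. As we will see, their result has no linear counterpart for JPLC.

\subsection{Main Contributions}
Let $q=p^e$ with $p$ prime, $N\ge2$, and $3\le D<K$. We call a protocol \emph{linear} or \emph{additive} if its answers are linear functions of the dataset over $\F_q$ or over $\F_p$, respectively.

First, we show that the capacity over $\F_q$ equals $C^*$ for every $K$ when $2\lceil D/2\rceil\le N\le e+1$. Thus, for $N\ge2\lceil D/2\rceil$, a field of size $2^{N-1}$ and messages of length $N-1$ suffice however large the dataset is. The protocol is additive.

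Next, we show that the condition $N\ge2\lceil D/2\rceil$ cannot be relaxed for additive protocols. With fewer servers, they need $q=\Omega(K)$ for fixed $N$ and $D$. We also show that they need $e\ge D-1$ if one field is to serve all $K$.

Finally, we show that linear protocols approach $C^*$ if and only if a $[K,K-D+1]$ MDS code over $\F_q$ exists. Hence the linear capacity can be strictly smaller than the capacity.

Our converses allow arbitrary message lengths, randomized queries, and answers of variable length. They do not cover non-additive protocols.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. For a set $S$, we abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$. A set $S\subseteq[K]$ also stands for the subspace of vectors in $\F_q^K$ that vanish outside $S$. Angle brackets denote the span over $\F_q$, and $U+u\triangleq\langle U,u\rangle$ for a subspace $U$ and a vector $u$. All MDS codes are linear.

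\section{Problem Setup}
\subsection{Models and Assumptions}
We use the model of~\cite{EH} with the field fixed. The dataset is a uniformly random matrix $X\in\F_q^{K\times T}$ whose rows are the messages. It is replicated on $N\ge2$ non-colluding servers. The demand is $Z=uX$, where the row vector $u\in\F_q^K$ has support $W$. The set $W$ is a uniformly random $D$-subset of $[K]$. Given $W$, the coefficients $u_i$, $i\in W$, are independent and uniform on $\F_q^\times$. The vector $u$ is independent of $X$.

We assume $3\le D<K$. For the remaining values of $D$, a $[K,K-D+1]$ MDS code exists over every field, and the protocol in Section~\ref{sec:linach} achieves $C^*$.

\subsection{Privacy and Recoverability Conditions}
Using $u$ and private randomness, the user sends a query $Q_n$ to server $n$. The server returns an answer $A_n$, which is a function of $Q_n$ and $X$. \emph{Joint privacy} requires each $Q_n$ to be independent of $W$. \emph{Recoverability} requires $Z$ to be a function of $u$, the queries, and the answers.

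\subsection{Problem Statement}
The rate of a protocol is $T\log_2q/H(A_{[N]}|Q_{[N]})$. One may instead measure the download by the expected total length of the answers, or by $H(A_{[N]})$ as in~\cite{EH}. Neither is smaller than our measure, so our converses apply to both. Our achievability results also hold for both, with $T\to\infty$ in the latter case.

A protocol is \emph{linear} (respectively, \emph{additive}) if, for each server and each query, the answer is an $\F_q$-linear (respectively, $\F_p$-linear) function of $X$. Let $C_q^{\rm lin}$, $C_q^{\rm add}$, and $C_q$ be the suprema of the rates of linear, additive, and arbitrary protocols over $\F_q$, taken over all $T$. Then
\[
C_q^{\rm lin}\le C_q^{\rm add}\le C_q\le C^*.
\]
The last inequality is the converse of~\cite{EH,KS}; see also Remark~\ref{rem:conv}. We want to know when each of these capacities equals $C^*$.

\section{Main Results}
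Theorem~\ref{thm:add} concerns additive protocols and is proved in Section~\ref{sec:add}. Theorem~\ref{thm:lin} concerns linear protocols and is proved in Section~\ref{sec:lin}.

\begin{theorem}\label{thm:add}
Let $N\ge2$, $3\le D<K$, and $q=p^e$.
\begin{itemize}
\item[(i)] If $2\lceil D/2\rceil\le N\le e+1$, then $C_q=C_q^{\rm add}=C^*$. This rate is achieved with $T=N-1$.
\item[(ii)] If $N<2\lceil D/2\rceil$ and $K-D\ge N^2(N+1)q$, then $C_q^{\rm add}<C^*$.
\item[(iii)] If $e<D-1$ and $K-D\ge NDq$, then $C_q^{\rm add}<C^*$.
\end{itemize}
\end{theorem}

For the converses, we pass to a limit of protocols whose rates tend to $C^*$. We show that, over a small field, an answer in this limit carries information about only a sparse family of $D$-subsets. This forces certain pairs of indices in $W$ to be disjoint. Counting these pairs gives
\begin{equation}\label{eq:chi}
N-1\ge\chi\triangleq\frac{\binom D2}{\lfloor D/2\rfloor}=2\lceil D/2\rceil-1,
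\end{equation}
which explains why the threshold depends on the parity of $D$.

For achievability, each server forms one linear combination of the messages and applies a linearized polynomial to it. The support of this combination is distributed as the support of a random word in an MDS code over an alphabet of size $N$ would be. Only the formula for the weight distribution is used, so the code itself need not exist.

\begin{remark}
Fix $N$ and $D$, and let $q_{\min}(K)$ be the least $q$ with $C_q^{\rm add}=C^*$. If $N<2\lceil D/2\rceil$, then part (ii) and~\cite{EH} give
\[
\frac{K-D}{N^2(N+1)}<q_{\min}(K)<2K.
\]
If $N\ge2\lceil D/2\rceil$, then for all large $K$, parts (i) and (iii) give
\[
2^{D-1}\le q_{\min}(K)\le2^{N-1}.
\]
For even $N=D$ the fields are completely determined: $C_q^{\rm add}=C^*$ for all $K$ if and only if $e\ge D-1$. For $N\ge2\lceil D/2\rceil$ in general, we leave open the range $D-1\le e<N-1$. We also do not know whether (ii) and (iii) hold for $C_q$.
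\end{remark}

\begin{theorem}\label{thm:lin}
Let $N\ge2$ and $3\le D<K$. Then $C_q^{\rm lin}=C^*$ if and only if a $[K,K-D+1]$ MDS code over $\F_q$ exists.
\end{theorem}

The converse extracts an MDS code from a single answer in the limit of linear protocols. Achievability is the construction of~\cite{EH,KS}, with an arbitrary MDS code in place of a generalized Reed--Solomon code.

\begin{remark}\label{rem:sep}
Take $N=4$, $D=3$, and $q=8$. A $[K,K-2]$ MDS code has a parity-check matrix with $K$ pairwise independent columns in $\F_8^2$, so $K\le9$. Hence $C_8^{\rm lin}<C_8=C^*$ for every $K\ge10$. This way of avoiding the code needs several servers. With one server, the vectors $w$ for which the answer determines $wX$ form a linear code in which every $D$-subset is a support~\cite[Lemma~1]{HES}. Such a code has dimension greater than $K-D+1$ unless it is MDS (see the end of the proof of Lemma~\ref{lem:mds}).
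\end{remark}

\begin{remark}
Over a prime field, additive and linear protocols coincide. By Ball's proof of the MDS conjecture for prime fields~\cite{Ball}, a $[K,k]$ MDS code over $\F_p$ with $2\le k\le K-2$ exists if and only if $K\le p+1$. So, for every $N\ge2$, we have $C_p^{\rm add}=C^*$ if and only if $K\le p+1$.
\end{remark}

\section{Proof of Theorem~\ref{thm:add}}\label{sec:add}

\subsection{Converse Proof}
We first describe additive answers by subspaces. Every $\F_p$-linear map from $\F_q^{K\times T}$ to $\F_p$ has the form $X\mapsto\mathrm{Tr}(\sum_{i,t}\alpha_{it}X_{it})$ for a unique matrix $\alpha\in\F_q^{K\times T}$. Let $\cA_n$ be the $\F_p$-space of those $\alpha$ whose map is determined by the answer of server $n$. It is a function of $Q_n$, and so it is independent of $W$. For a linear protocol, it is an $\F_q$-space. Let $\cA=\sum_n\cA_n$. Throughout this subsection, $\dim$ denotes the dimension over $\F_p$ divided by $eT$. The reciprocal of the rate is then $\E\dim\cA$.

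For an $\F_q$-subspace $U\subseteq\F_q^K$, let $\cA^U$ consist of the matrices in $\cA$ whose columns all lie in $U$. We use the same notation for other spaces of matrices. Write $w\otimes\sigma$ for the matrix with entries $w_i\sigma_t$. Recoverability says that $\cA$ contains $\cZ\triangleq u\otimes\F_q^T$, a space of dimension $1$. Consequently,
\begin{equation}\label{eq:split}
\cA^{U+u}=\cA^U\oplus\cZ\qquad\text{if }u\notin U.
\end{equation}
The \emph{profile} of server $n$ is the function $\phi_n(U)\triangleq\dim\cA_n^U$. For a vector $w$, we write $\phi_n(w)$ for $\phi_n(\langle w\rangle)$.

The following quantities measure how far the answers are from optimal:
\begin{align*}
\zeta&\triangleq\dim(\cA^W/\cZ),\\
\omega_n&\triangleq\dim\big(\cA/(\cA_n+\cA^W)\big),\\
\kappa&\triangleq\textstyle\sum_n\dim\cA_n-\dim\cA,\\
\tau(S)&\triangleq\textstyle\sum_n\dim(\cA_n/\cA_n^S)-\dim(\cA/\cA^S).
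\end{align*}
Let $\Sigma_S$ be the space of tuples in $\cA_1\times\dots\times\cA_N$ whose sum lies in $\cA^S$, and let $\Sigma^S=\cA_1^S\times\dots\times\cA_N^S$. Then $\kappa=\dim\Sigma_\emptyset$ and $\tau(S)=\dim(\Sigma_S/\Sigma^S)\ge0$. Both $\Sigma_S$ and $\Sigma^S$ commute with intersections of sets, so
\begin{equation}\label{eq:tau}
\tau(S\cap S')\le\tau(S)+\tau(S').
\end{equation}
Call $S$ \emph{incomparable} if $S\not\subseteq W$ and $W\not\subseteq S$. Let $\delta$ be the sum of $\zeta$, $\kappa$, all $\omega_n$, all $\tau(S)$ with $S$ incomparable, and all $\phi_n(S)$ with $|S|<D$.

The first lemma tracks the slack in the usual PIR converse (see, e.g.,~\cite{CWJ}). Equality conditions in that converse were used to study optimal PIR schemes in~\cite{TSC,ZX}.

\begin{lemma}\label{lem:defect}
Fix $N,K,D,q$. Along any sequence of additive protocols whose rates tend to $C^*$, we have $\E\delta\to0$.
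\end{lemma}

\begin{proof}
Let $\E_W$ denote expectation given the support $W$, and put
\[
d(S)\triangleq\frac1N\sum_n\E\dim(\cA_n/\cA_n^S)-\sum_{l=1}^{K-|S|}N^{-l}.
\]
By privacy, $\E$ may be replaced here by any $\E_W$. For $i\in W\subseteq S$, equation~\eqref{eq:split} gives
\[
\sum_n\dim(\cA_n/\cA_n^{S-i})=\tau(S-i)+1+\dim(\cA/\cA^S).
\]
Each $\cA_n/\cA_n^S$ embeds in $\cA/\cA^S$, and therefore
\begin{equation}\label{eq:chain}
N\,d(S-i)\ge\E_W\tau(S-i)+d(S).
\end{equation}
Since $d([K])=0$, downward induction gives $d(S)\ge0$ for all $|S|\ge D$. Next, $\dim\cA=1+\zeta+\omega_n+\dim(\cA_n/\cA_n^W)$ for each $n$. Averaging over $n$ gives
\begin{equation}\label{eq:top}
\E_W\dim\cA=\frac1{C^*}+d(W)+\E_W\Big[\zeta+\frac1N\sum_n\omega_n\Big].
\end{equation}
So $d(W)$, $\E_W\zeta$, and $\E_W\omega_n$ tend to $0$ for every $W$. Upward induction in~\eqref{eq:chain} now shows that $d(S)\to0$ for $|S|\ge D$, and that $\E_W\tau(S-i)\to0$ whenever $i\in W\subsetneq S$. An incomparable set $S$ is the intersection of the sets $(S\cup W)-i$ over $i\in W\setminus S$. Hence $\E_W\tau(S)\to0$ by~\eqref{eq:tau}.

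If $|S|<D$, choose $W\supset S$. For this support, $\cA_n^S\cap\cZ=0$, so $\phi_n(S)\le\zeta$. By privacy, $\E\phi_n(S)\to0$. Finally, for $j\notin W$ the set $\{j\}$ is incomparable, and
\[
\kappa\le\dim\Sigma_{\{j\}}=\tau(\{j\})+\sum_n\phi_n(\{j\}).
\]
Hence $\E\kappa\to0$.
\end{proof}

For $w\in\F_q^K$ and $i\in W$, define
\[
w^{(i)}\triangleq w-(w_i/u_i)\,u.
\]
This is the vector on the line $w+\F_qu$ that vanishes at $i$.

\begin{lemma}\label{lem:limit}
Suppose that $C_q^{\rm add}=C^*$ and let $\mathbb K=\F_p$, or that $C_q^{\rm lin}=C^*$ and let $\mathbb K=\F_q$. Then there is a distribution on tuples $(u,\phi_1,\dots,\phi_N)$ under which $u$ is distributed as before and each $\phi_n$ is independent of $W$. Its support is compact, and every tuple in the support has the following properties.
\begin{itemize}
\item[(P1)] Each $\phi_n$ is nondecreasing and supermodular on the subspaces of $\F_q^K$. Also, $\phi_n(S)=0$ for $|S|<D$, $\phi_n(W)=\phi_n(u)$, and $\sum_n\phi_n([K])\ge1$.
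\item[(P2)] For $u\notin U$, the value $\psi(U)\triangleq\phi_n(U+u)-\phi_n(u)$ does not depend on $n$.
\item[(P3)] $\psi(S)=\sum_m\phi_m(S)$ for every set $S\not\supseteq W$.
\item[(P4)] Let $j\notin W$ and $S=W+j$. Let $w$ vanish outside $S$, with $w_j\ne0$. Suppose that $w^{(k)}=\sum_{i\in I}\beta_iw^{(i)}$, where $k\in W$, $I\subseteq W-k$, and $\beta_i\in\mathbb K^\times$. Then, for every $n$,
\[
\phi_n(w^{(k)})\le\sum_{i\in I}\phi_n(S-i).
\]
If $|I|=2$, then also $\phi_n(w^{(k)})\le\phi_n(w^{(i)})$ for $i\in I$.
\end{itemize}
\end{lemma}

\begin{proof}
We first show that the profiles of a protocol satisfy these relations up to an error $O(\delta)$, with constants independent of $T$.

\emph{(P1).} The spaces $\cA_n^U$ and $\cA_n^{U'}$ lie in $\cA_n^{U+U'}$ and intersect in $\cA_n^{U\cap U'}$, which gives supermodularity. We have $\phi_n(W)-\phi_n(u)\le\zeta$. The other claims are immediate.

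\emph{(P2).} The space $\cA_n+\cZ$ has codimension at most $\omega_n+\zeta$ in $\cA$. The same bound therefore holds for $(\cA_n+\cZ)^{U+u}=\cA_n^{U+u}+\cZ$ inside $\cA^{U+u}$. The former has dimension $\phi_n(U+u)+1-\phi_n(u)$. By~\eqref{eq:split},
\[
\phi_n(U+u)-\phi_n(u)=\dim\cA^U+O(\delta).
\]

\emph{(P3).} We have $\dim\cA^S=\sum_m\phi_m(S)+\tau(S)-\kappa$, which settles incomparable $S$. For $S\subsetneq W$, both sides of (P3) are $O(\delta)$.

\emph{(P4).} Let $\cE=\{\sigma\in\F_q^T:w^{(k)}\otimes\sigma\in\cA_n\}$, which has dimension $\phi_n(w^{(k)})$. Since $\cZ\subseteq\cA$, we have $w^{(i)}\otimes\cE\subseteq\cA^{S-i}$ for all $i\in I$. The codimension of $\sum_m\cA_m^{S-i}$ in $\cA^{S-i}$ is at most $\tau(S-i)$. So, after replacing $\cE$ by a subspace of codimension $O(\delta)$, there are $\F_p$-linear maps $\alpha_{i,m}:\cE\to\cA_m^{S-i}$ with
\[
w^{(i)}\otimes\sigma=\sum_m\alpha_{i,m}(\sigma).
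\]
For each $m$, the matrix
\begin{equation}\label{eq:comp}
\sum_{i\in I}\beta_i\alpha_{i,m}(\sigma)-\mathbf 1\{m=n\}\,w^{(k)}\otimes\sigma
\end{equation}
lies in $\cA_m$, because $\cA_m$ is a $\mathbb K$-space. These $N$ matrices sum to zero, so they form an element of $\Sigma_\emptyset$. After reducing the dimension of $\cE$ by at most $\kappa$, we may assume that they all vanish. Taking $m=n$ gives the first inequality.

Now let $I=\{i,i'\}$. For $m\ne n$, the vanishing of~\eqref{eq:comp} puts $\alpha_{i,m}(\sigma)$ in $\cA_m^{S-i-i'}$. This space has dimension at most $\delta$, since $|S-i-i'|=D-1$. On a further subspace of codimension $O(\delta)$ these terms are all zero, and then $w^{(i)}\otimes\sigma=\alpha_{i,n}(\sigma)\in\cA_n$. This gives the second inequality.

To finish, take protocols whose rates tend to $C^*$. The vector $u$ has finitely many values, and a profile is a list of numbers in $[0,K]$ whose length does not depend on $T$. The tuples thus lie in a fixed compact space, and a subsequence of their distributions converges weakly. The limit retains the distribution of $u$ and the independence of $\phi_n$ and $W$. The amount by which any relation is violated is a nonnegative continuous function of the tuple. By Lemma~\ref{lem:defect}, it has mean zero in the limit, so it vanishes on the support.
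\end{proof}

From now on we work with this limit distribution. We call the tuples in its support, and their profiles, \emph{tight}. Four consequences will be used repeatedly.

\emph{Exchange.} For each $W$, the tight tuples with demand support $W$ form a compact set. Its projection on the $n$th profile is the support of the distribution of $\phi_n$, which does not depend on $W$. So a tight profile of server $n$ occurs, at server $n$, in a tight tuple with any prescribed $W$.

\emph{Witnesses.} Let $\phi$ be tight, and let $W'$ be a $D$-set with $\phi(W')>0$. By exchange and (P1), there is a vector $w$ with support exactly $W'$ such that $\phi(w)=\phi(W')$. We call it the \emph{witness} of $W'$. By supermodularity, any other vector in the subspace $W'$ with a positive value of $\phi$ is a multiple of $w$.

\emph{Isolation.} We say that $\phi$ \emph{isolates} a $D$-set $W'$ in a set $S\supset W'$ if $\phi(S)=\phi(W')>0$. In this case, supermodularity gives $\phi(U)=0$ for every subspace $U$ of $S$ that does not contain the witness of $W'$.

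\emph{Mean values.} By (P1)--(P3),
\begin{equation}\label{eq:rec}
\phi_n(S)=\phi_n(W)+\sum_m\phi_m(S-i),\qquad i\in W\subseteq S.
\end{equation}
Let $f(S)=\frac1N\sum_n\E\phi_n(S)$. Then $f(S)=f(W)+Nf(S-i)$. If $W$ and $W'$ differ in one element, applying this to $S=W\cup W'$ in both ways gives $f(W)=f(W')$. So $f$ has a common value $s$ on all $D$-sets, and
\begin{equation}\label{eq:mean}
f(S)=(1+N+\dots+N^{|S|-D})\,s,\qquad|S|\ge D.
\end{equation}
Since $f([K])\ge1/N$, we have $s>0$.

\begin{lemma}\label{lem:ratio}
In a tight tuple, let $j\notin W$, and let $w$ vanish outside $W+j$. If $w_j\ne0$ and $\phi_n(w)>0$ for some $n$, then the ratios $w_i/u_i$, $i\in W$, are distinct.
\end{lemma}

\begin{proof}
Suppose that the ratios at $k$ and $k'$ agree. Then $w^{(k)}$ lies in the subspace $U$ given by the $(D-1)$-set $W+j-k-k'$. By monotonicity and supermodularity,
\[
\psi(U)\ge\phi_n(\langle w,u\rangle)-\phi_n(u)\ge\phi_n(w)>0.
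\]
But $\psi(U)=0$ by (P3) and (P1).
\end{proof}

The size of the field enters through the next lemma.

\begin{lemma}\label{lem:sparse}
Let $\phi$ be tight and $|S|\ge D-1$. Then $\phi(S+j)>\phi(S)$ for at most $N^{|S|-D+1}(q-1)$ indices $j\notin S$.
\end{lemma}

\begin{proof}
First let $|S|=D-1$, and fix distinct $k,k'\in S$. Suppose that $\phi$ is positive on $S+j$ and on $S+j'$, where $j\ne j'$, and let $w$ and $w'$ be the witnesses. Place $\phi$ in a tight tuple with demand support $S+j$. Its demand vector is a multiple of $w$. Lemma~\ref{lem:ratio}, applied to $w'$, shows that $w_k/w_{k'}\ne w'_k/w'_{k'}$. Distinct indices $j$ therefore give distinct elements of $\F_q^\times$, so there are at most $q-1$ of them.

Now let $|S|\ge D$. Place $\phi$ in a tight tuple with $W\subseteq S$, and fix $i\in W$. By~\eqref{eq:rec},
\[
\phi(S+j)-\phi(S)=\sum_m\big[\phi_m(S-i+j)-\phi_m(S-i)\big].
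\]
The claim follows by induction on $|S|$.
\end{proof}

\begin{lemma}\label{lem:servers}
If $C_q^{\rm add}=C^*$ and $K-D\ge N^2(N+1)q$, then $N\ge2\lceil D/2\rceil$.
\end{lemma}

\begin{proof}
Draw a tuple from the limit distribution. Choose distinct $j,j'\notin W$ uniformly at random, and let $S=W+j+j'$. Define
\[
b=\phi_n(S)-\phi_n(W+j)-\phi_n(W+j')+\phi_n(W).
\]
This is nonnegative by supermodularity, and it does not depend on $n$ by~\eqref{eq:rec}. By~\eqref{eq:mean}, $\E b=N(N-1)s$.

For a server $n$ and a $2$-subset $P$ of $W$, call $(n,P)$ \emph{good} if $\phi_n$ isolates $S\setminus P$ in $S$. Let $G$ be the sum of $\phi_n(S\setminus P)$ over all good $(n,P)$. We bound $\E G$ from both sides.

If $(n,P)$ is good, then $\phi_n$ vanishes on $W+j$, on $W+j'$, and on $S\setminus P'$ for every $2$-subset $P'\ne P$ of $W$. Hence $\phi_n(S\setminus P)=\phi_n(S)=b>0$, and~\eqref{eq:rec} gives
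\[
\sum_m\phi_m(S-i)=b\qquad\text{for all }i\in W.
\]
Any other good $(n',P')$ has $n'\ne n$. If $P$ and $P'$ had a common element $i$, the last sum would be at least $2b$. The sets $P$ of the good $(n,P)$ are therefore pairwise disjoint, and
\begin{equation}\label{eq:up}
\E G\le\lfloor D/2\rfloor\,N(N-1)s.
\end{equation}

For the lower bound, choose $P$ uniformly as well. Then $W'=S\setminus P$ is a uniform $D$-set, and $P$ is a uniform $2$-subset of its complement. The pair $(W',P)$ is independent of $\phi_n$, because $W$ is. Fix $\phi_n$ and $W'$, and add the two elements of $P$ one at a time. By Lemma~\ref{lem:sparse}, the probability that $\phi_n(S)>\phi_n(W')$ is at most
\[
\eta\triangleq\frac{(N+N^2)(q-1)}{K-D-1}<\frac1N.
\]
Hence $\E G\ge\binom D2Ns(1-\eta)$. Together with~\eqref{eq:up}, this gives $\chi(1-\eta)\le N-1$, with $\chi$ as in~\eqref{eq:chi}. Since $\eta<1/N$, we obtain $\chi<N$.
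\end{proof}

\begin{lemma}\label{lem:degree}
If $C_q^{\rm add}=C^*$ and $K-D\ge NDq$, then $e\ge D-1$.
\end{lemma}

\begin{proof}
Suppose that $e<D-1$. Draw a tuple from the limit distribution and a uniform $j\notin W$, and let $S=W+j$. By~\eqref{eq:rec}, $b=\sum_m\phi_m(S-i)$ is the same for all $i\in W$. Its mean is $Ns$. For $i\in W$, call $(n,i)$ \emph{good} if $\phi_n$ isolates $S-i$ in $S$. We claim that some $k\in W$ occurs in no good pair.

We may assume that a good pair $(n,i_0)$ exists. Let $w$ be its witness, scaled so that $w_j=1$. The $D$ vectors $(1,w_i/u_i)\in\F_p\times\F_q$, $i\in W$, are dependent over $\F_p$, since $D>e+1$. This yields a relation $w^{(k)}=\sum_{i\in I}\beta_iw^{(i)}$ with $k\in W$, $I\subseteq W-k$, and $\beta_i\in\F_p^\times$.

Suppose that $(m,k)$ is good, with witness $w'$ scaled so that $w'_j=1$. By (P2) and supermodularity,
\[
\phi_n(\langle w',u\rangle)\ge\psi(\langle w'\rangle)\ge\phi_m(w')>0.
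\]
Isolation at server $n$ forces $w\in\langle w',u\rangle$, and so $w'=w^{(k)}$. By (P4), $\phi_m(S-i)>0$ for some $i\ne k$. This contradicts isolation at server $m$, and proves the claim.

The sum of $\phi_n(S-i)$ over good pairs is therefore at most $(D-1)b$. By the averaging argument of Lemma~\ref{lem:servers}, its mean is at least $DNs(1-\eta)$, where now $\eta=N(q-1)/(K-D)<1/D$. This gives $D(1-\eta)\le D-1$, a contradiction.
\end{proof}

Lemmas~\ref{lem:servers} and~\ref{lem:degree} prove parts (ii) and (iii).

\begin{remark}\label{rem:conv}
For an arbitrary protocol, define $d(S)$ with $H(A_n|Q_n,X_S)/(T\log_2q)$ in place of $\E\dim(\cA_n/\cA_n^S)$, where $X_S$ denotes the messages indexed by $S$. For $i\in W\subseteq S$, the user can decode $X_i$ from the answers and $X_{S-i}$, so the chain rule gives $N\,d(S-i)\ge d(S)$. Since $Z$ is decodable and is a function of $u$ and $X_W$, the normalized download given $W$ is at least $1/C^*+d(W)$. Thus $C_q\le C^*$ also holds under our definition of the rate.
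\end{remark}

\subsection{Achievability Scheme}
We now prove part (i) with a protocol that we call \emph{Partition-and-Twist}. Let $\theta\triangleq N-1$. The hypothesis of (i) says that $\chi\le\theta\le e$. In particular, $\theta\ge D-1$, and equality is possible only for even $D$.

Define $g(0)=1$, $g(r)=0$ for $0<r<D$, and
\begin{equation}\label{eq:g}
g(r)=\theta^{r-D+1}\sum_{i=0}^{r-D}\binom{D-2+i}{i}(-\theta)^{-i},\qquad r\ge D.
\end{equation}
The terms alternate in sign, and their magnitudes do not increase because $\theta\ge D-1$. So $g(r)\ge0$. Formula~\eqref{eq:g} would count the words with a given support of size $r$ in an MDS code of distance $D$ over $N$ symbols~\cite[Ch.~11]{MS}. The same numbers govern the PIR-PSI scheme of~\cite{ErH}. For JPLC, we need to realize them by a random partition of $W$.

From~\eqref{eq:g},
\[
\sum_{r\ge1}g(r)z^r=\frac{\theta z^D}{(1-\theta z)(1+z)^{D-1}}.
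\]
Multiplying by $(1+z)^{D-1}$ and by $(1+z)^{D-2}$ and comparing coefficients gives, for $\ell\ge1$,
\begin{align}
\sum_{k=1}^D\binom{D-1}{k-1}g(\ell+D-k)&=\theta^\ell,\label{eq:id1}\\
\sum_{k=2}^D\binom{D-2}{k-2}g(\ell+D-k)&\le\theta^{\ell-1}.\label{eq:id2}
\end{align}
The left side of~\eqref{eq:id2} equals $\theta^{\ell-1}-\theta^{\ell-2}+\dots\pm\theta$, which is an empty sum for $\ell=1$. Identity~\eqref{eq:id1} also holds for $\ell=0$.

\begin{lemma}\label{lem:part}
Let $\theta\ge\chi$ and $\ell\ge0$. There is a random partition of $W$ in which, for each $k\in[D]$, every $k$-subset is a block with probability $x_k\triangleq g(\ell+D-k)/\theta^\ell$.
\end{lemma}

\begin{proof}
For $k\ge2$, let $r_k=\binom Dkx_k/\lfloor D/k\rfloor$. With probability $r_k$, choose a uniform partition into $\lfloor D/k\rfloor$ blocks of size $k$ and $D\bmod k$ singletons. With the remaining probability, use only singletons. Each set of size $k\ge2$ is then a block with probability $x_k$. Every element lies in exactly one block, so~\eqref{eq:id1} gives the same for $k=1$. It remains to check that $\sum_{k\ge2}r_k\le1$.

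For $\ell=0$, the only nonzero term is $r_D=1$. For $\ell=1$, there is none. For $\ell=2$, the only nonzero term is $r_2=\chi/\theta\le1$.

Let $\ell\ge3$. Put $\pi_k=\binom{D-1}{k-1}x_k$, $\rho_k=D\bmod k$, and $y=(D-1)/\theta$. By~\eqref{eq:id1} and~\eqref{eq:id2}, $\sum_k\pi_k=1$ and $\sum_k(k-1)\pi_k\le y$. Since $r_k=\pi_kD/(D-\rho_k)$,
\[
\sum_{k\ge2}r_k=1-x_1+\sum_{k\ge2}\frac{\pi_k\rho_k}{D-\rho_k}\le1-x_1+\mu y,
\]
where
\[
\mu\triangleq\max_{2\le k\le D}\frac{\rho_k}{(k-1)(D-\rho_k)}\le\frac2{D+1}.
\]
The bound on $\mu$ holds because $\rho_k\le k-1$ and $D-\rho_k>\rho_k$. It now suffices to show that $x_1/y\ge\mu$. The number $x_1$ is the sum of the first $\ell\ge3$ terms of the alternating series in~\eqref{eq:g}, so it is at least the sum of the first four. Thus
\[
\frac{x_1}y\ge\frac\theta{D-1}-1+\frac D{2\theta}\Big(1-\frac{D+1}{3\theta}\Big)\triangleq R.
\]
There are three cases.
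\begin{itemize}
\item If $\theta\ge D+1$, then $R\ge2/(D-1)>\mu$.
\item If $\theta=D$, then $R=\frac1{D-1}+\frac{2D-1}{6D}\ge\frac1{D+1}+\frac14\ge\mu$.
\item If $\theta=D-1$, then $D$ is even, and $R=\frac13\big(1-\frac1{(D-1)^2}\big)\ge\frac8{27}$. Here $\mu=\frac16$ for $D=4$, and $\mu\le\frac27$ for $D\ge6$. Both are less than $\frac8{27}$.\qedhere
\end{itemize}
\end{proof}

Since $N-1\le e$, we can fix $\lambda_1,\dots,\lambda_{N-1}\in\F_q$ that are linearly independent over $\F_p$. Let $\lambda_N=0$ and $T=N-1$. Define the additive map $\Phi:\F_q^T\to\F_q$ by
\[
\Phi(Y)\triangleq Y_1+Y_2^p+\dots+Y_T^{p^{T-1}}.
\]
The protocol has three steps.

\textbf{Step 1:} The user forms a set $O\subseteq[K]\setminus W$ by including each index independently with probability $\theta/N$. The user then draws a partition of $W$ from Lemma~\ref{lem:part} with $\ell=|O|$. The blocks are assigned to distinct servers uniformly at random, which is possible because $N\ge D$. Let $\nu(i)$ be the server assigned to the block containing $i$. For $i\in O$, the user draws independent uniform elements $v_i\in\F_q^\times$. All these choices are independent of the demand's coefficients. The query to server $n$ is the vector $a_n\in\F_q^K$ with entries
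\[
a_{n,i}=\begin{cases}
(\lambda_n-\lambda_{\nu(i)})\,u_i,&i\in W,\\
v_i,&i\in O,\\
0,&\text{otherwise.}
\end{cases}
\]

\textbf{Step 2:} If $a_n\ne0$, server $n$ returns the symbol $A_n=\Phi(a_nX)$. Otherwise it returns nothing, and the user sets $A_n=0$.

\textbf{Step 3:} Since $a_n-a_N=\lambda_nu$, the user obtains
\begin{equation}\label{eq:moore}
A_n-A_N=\sum_{t=1}^T\lambda_n^{p^{t-1}}Z_t^{p^{t-1}},\qquad n\in[N-1],
\end{equation}
and solves these equations for $Z$.

Downloading one symbol per server and saving on the all-zero query follows~\cite{TSC,ErH}. The right side of~\eqref{eq:moore} is the encoding map of a Gabidulin code~\cite{Gab}. Answers that are linear only over a subfield are familiar from Reed--Solomon repair~\cite{GW} and homomorphic secret sharing~\cite{FIKW}.

\begin{lemma}
Partition-and-Twist is an additive JPLC protocol of rate $C^*$.
\end{lemma}

\begin{proof}
The Moore matrix $(\lambda_n^{p^{t-1}})_{n,t\in[N-1]}$ is invertible, because $\lambda_1,\dots,\lambda_{N-1}$ are independent over $\F_p$~\cite[Lemma~3.51]{LN}. The map $z\mapsto z^p$ is a bijection of $\F_q$. So~\eqref{eq:moore} determines $Z$.

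For privacy, fix $W$ and $n$. The support of $a_n$ is $O\cup(W\setminus\nu^{-1}(n))$. A given set $O$ of size $\ell$ has probability $\theta^\ell/N^{K-D}$. For nonempty $P\subseteq W$, Lemma~\ref{lem:part} gives
\begin{equation}\label{eq:block}
\Pr\big(\nu^{-1}(n)=P\mid O\big)=\frac{g(\ell+D-|P|)}{N\theta^\ell}.
\end{equation}
Adding~\eqref{eq:id1} for $\ell$ and for $\ell+1$ yields
\[
\sum_{k=0}^D\binom Dkg(\ell+D-k)=N\theta^\ell,
\]
so~\eqref{eq:block} also holds for $P=\emptyset$. Hence, for every $S\subseteq[K]$,
\begin{equation}\label{eq:law}
\Pr(a_n\text{ has support }S\mid W)=\frac{g(|S|)}{N^{K-D+1}}.
\end{equation}
Given $W$, $O$, and $\nu$, each nonzero entry of $a_n$ is a fixed nonzero multiple of its own $u_i$ or $v_i$. These entries are thus independent and uniform on $\F_q^\times$. The distribution of $a_n$ therefore does not depend on $W$.

By~\eqref{eq:law}, the expected download is $N-N^{-(K-D)}$ symbols. The rate is $(N-1)/(N-N^{-(K-D)})=C^*$.
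\end{proof}

For longer messages, the same queries can be used for each block of $N-1$ symbols. The identity of a silent server then adds at most $\log_2(N+1)$ bits to $H(A_{[N]})$, which is negligible as $T\to\infty$.

\section{Proof of Theorem~\ref{thm:lin}}\label{sec:lin}

\subsection{Converse Proof}
For linear protocols, (P4) applies to any three distinct points of a line over $\F_q$. This allows one witness to generate all the others.

\begin{lemma}\label{lem:mds}
If $C_q^{\rm lin}=C^*$, then a $[K,K-D+1]$ MDS code over $\F_q$ exists.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:limit} with $\mathbb K=\F_q$. Since $s>0$ in~\eqref{eq:mean}, we can fix a tight profile $\phi$ that is positive on some $D$-set.

Let $W'$ be any $D$-set with $\phi(W')>0$, and let $w$ be its witness. Take $k\notin W'$ and distinct $i,i'\in W'$, and put $S=W'+k$. We claim that $\phi$ is positive on $S-i$ and on $S-i'$, and that $w$ is in the span of their witnesses.

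Since $D\ge3$, there is a third index $j\in W'\setminus\{i,i'\}$. Place $\phi$ in a tight tuple with demand support $W=S-j$. Then $w=w^{(k)}$. By Lemma~\ref{lem:ratio}, the vectors $w^{(k)},w^{(i)},w^{(i')}$ are distinct points of the line $w+\F_qu$. So
\[
w=\beta w^{(i)}+\beta'w^{(i')}\qquad\text{for some }\beta,\beta'\in\F_q^\times.
\]
By (P4), $\phi(w^{(i)})$ and $\phi(w^{(i')})$ are positive. These two vectors are therefore witnesses of $S-i$ and $S-i'$, which proves the claim.

Any two $D$-sets are connected by exchanges of single elements, so every $D$-set has a witness. Let $\mathcal C$ be the span of all witnesses, and let $S_0$ be any $(D-1)$-set. If $W'\not\supseteq S_0$, apply the claim with $k\in S_0\setminus W'$ and $i,i'\in W'\setminus S_0$. It expresses the witness of $W'$ through witnesses of sets that contain more of $S_0$. By induction, $\mathcal C$ is spanned by the $K-D+1$ witnesses of the sets $S_0+j$, $j\notin S_0$.

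Outside $S_0$, these witnesses form a nonsingular diagonal matrix. So $\mathcal C$ has dimension $K-D+1$ over $\F_q$, and no nonzero word of $\mathcal C$ is supported within $S_0$. As $S_0$ was arbitrary, $\mathcal C$ has minimum distance $D$ and is MDS.
\end{proof}

\subsection{Achievability Scheme}\label{sec:linach}
We use the following result of~\cite{SJ}. Consider a public list of linear combinations of the messages whose coefficient vectors have rank $J$. There is a linear protocol of rate $(1+1/N+\dots+1/N^{J-1})^{-1}$ that retrieves any one of them and hides its index from each server.

Fix a $[K,K-D+1]$ MDS code. For each $D$-set $W'$, fix a codeword $c^{W'}$ with support $W'$. The user forms a diagonal matrix $\Lambda$ with $\Lambda_{ii}=u_i/c_i^W$ for $i\in W$. The other diagonal entries are independent and uniform on $\F_q^\times$. The user sends $\Lambda$ to all servers, and runs the protocol of~\cite{SJ} on the list $\{c^{W'}\Lambda X\}_{W'}$ to retrieve $c^W\Lambda X=Z$.

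For every $W$, the diagonal of $\Lambda$ is uniform on $(\F_q^\times)^K$. Given $\Lambda$, the rest of each query is independent of $W$. So joint privacy holds. The list has rank $K-D+1$, and the rate is $C^*$. This completes the proof of Theorem~\ref{thm:lin}.

\section{Examples}
The first example illustrates Partition-and-Twist, and the second shows where it stops working.

\begin{example}
Let $N=4$, $K=10$, $D=3$, and $q=8$. By Remark~\ref{rem:sep}, linear protocols cannot approach $C^*$ here. Let $\gamma\in\F_8$ satisfy $\gamma^3=\gamma+1$, and take $(\lambda_1,\dots,\lambda_4)=(1,\gamma,\gamma^2,0)$. Each message has three symbols, and $\Phi(Y)=Y_1+Y_2^2+Y_3^4$.

Suppose that $W=\{1,2,3\}$ and that the user draws $O=\{4,5\}$. Since $r_2=1$ for $\ell=2$, the partition consists of a pair and a singleton. Say that $\{1,2\}$ is assigned to server 4 and $\{3\}$ to server 1. The queries are
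\begin{align*}
a_1&=(u_1,\ u_2,\ 0,\ v_4,\ v_5,\ 0,\dots,0),\\
a_2&=(\gamma u_1,\ \gamma u_2,\ \gamma^3u_3,\ v_4,\ v_5,\ 0,\dots,0),\\
a_3&=(\gamma^2u_1,\ \gamma^2u_2,\ \gamma^6u_3,\ v_4,\ v_5,\ 0,\dots,0),\\
a_4&=(0,\ 0,\ u_3,\ v_4,\ v_5,\ 0,\dots,0).
\end{align*}
Subtracting $A_4$ from the other answers gives $\Phi(Z)$, $\Phi(\gamma Z)$, and $\Phi(\gamma^2Z)$, which determine $Z$.

Server 4 sees the support $\{3,4,5\}$. A candidate for $W$ can meet this set in $3$, $2$, $1$, or $0$ elements. The probability of the observed support is then $4^{-7}$ times
\[
\tfrac34,\qquad3\cdot\tfrac14,\qquad9\cdot\tfrac13\cdot\tfrac14,\qquad\text{or}\qquad27\cdot\tfrac19\cdot\tfrac14,
\]
respectively. These are equal, as privacy requires. The rate is $3/(4-4^{-7})=C^*$.
\end{example}

\begin{example}
Let $N=D=3$. The numbers $g(r)$ are still nonnegative, and the PIR-PSI scheme of~\cite{ErH} achieves rate $C^*$ over every field. For $\ell=2$, however, Lemma~\ref{lem:part} would require each of the three pairs in $W$ to be a block with probability $1/2$. This is impossible, since a partition of $W$ contains at most one pair. Theorem~\ref{thm:add}(ii) shows that no other additive protocol gets around this obstruction, whatever its message length: $C_q^{\rm add}<C^*$ for all $K\ge36q+3$.
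\end{example}

\end{document}
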